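\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\hd}{h^{\dagger}}

\begin{document}
\title{Optimal Bandwidth Selection for the Fuzzy Regression Discontinuity Estimator under Unknown Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two bandwidths of the fuzzy regression discontinuity estimator can be selected optimally without assuming that any derivative exists. The bias, or its second term when the leading terms can cancel, is taken to be regularly varying with an unknown index. Our method attains the mean squared error of the asymptotically first-order optimal bandwidths with constant one, and the resulting estimator is equivalent to the infeasible one. The bias may approach a power law at any prescribed rate, however slow. Without a prescribed rate, no method has this property.
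\end{abstract}

\section{Introduction}
The fuzzy regression discontinuity (FRD) estimator of Hahn, Todd, and van der Klaauw (2001) divides one estimated jump by another, and both are usually obtained by local linear regression (LLR). Imbens and Kalyanaraman (2012) select one bandwidth for it. Arai and Ichimura (2016) (hereafter AI) select one on each side of the cut-off, as Arai and Ichimura (2018) do for the sharp design. Theorem 1 of AI shows that their choice is equivalent to the asymptotically first-order optimal (AFO) bandwidths, given three derivatives and nonzero curvature on both sides. These rules, like those of Calonico, Cattaneo, and Titiunik (2014) and Calonico, Cattaneo, and Farrell (2020), take the order of the bias as known. For unknown smoothness, Sun (2005) obtains the optimal rate up to a logarithmic factor.

This paper obtains the conclusions of AI's theorem when the order of the bias is unknown. The order may be fractional, may differ across the cut-off, and may involve slowly varying factors such as logarithms. We also strengthen the conclusions so that they cover the estimator computed with the selected bandwidths. Finally, we show that our restriction on the slowly varying factor cannot be removed, and we find the best possible rate of bandwidth selection when that restriction is logarithmic.

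Several ingredients come from earlier work. Ruppert (1997) estimates a bias of known order from fits at several bandwidths, and Gasser, Kneip, and K\"ohler (1991) use an inflated bandwidth as a pilot. Kotlyarova, Schafgans, and Zinde-Walsh (2016) estimate the unknown order of the bias of a kernel estimator, and Ga\"iffas (2005) studies pointwise rates under regular variation. Closest in spirit are Hall and Welsh (1985) and Drees and Kaufmann (1998), who select the sample fraction of the Hill estimator when the bias exponent is unknown. The latter use a stopping rule and allow some departures from a power law. The FRD problem adds two difficulties: two biases of unknown orders may have to cancel, and both depend on the unknown treatment effect.

\section{Bandwidth Selection under Unknown Smoothness}
We observe an i.i.d.\ sample $(Y_i,D_i,X_i)$, $i\le n$, of outcomes, binary treatments and assignment variables. The cut-off is $c$, and $X$ has density $f$. For a side $j=+,-$, a distance $x>0$ and a variable $W$, write $f_j(x)=f(c+jx)$ and $m_{Wj}(x)=E(W|X=c+jx)$. Values at $x=0$ denote limits. The parameter of interest is
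\[
\tau=\{m_{Y+}(0)-m_{Y-}(0)\}/\tau_D,\qquad \tau_D=m_{D+}(0)-m_{D-}(0)\neq0 .
\]
Let $\hat m_{Wj}(h)$ be the LLR estimator of $m_{Wj}(0)$ with kernel $K$ and bandwidth $h$. For a pair $h=(h_+,h_-)$, substituting these estimators defines $\hat\tau_D(h)$ and $\hat\tau(h)$.

Let $B_{Wj}(h)$ be the intercept of the corresponding population least squares problem minus $m_{Wj}(0)$. The relevant variable is $U=Y-\tau D$, and we call $B_j=B_{Uj}$ the bias function of side $j$.

\subsection{Optimal Bandwidths for the FRD Estimator}
Put $\mu_k=\int_0^\infty t^kK(t)dt$. We work under the following conditions.

\begin{assumption}\label{a:k}
$K$ is symmetric, continuous and compactly supported, and $\mu_0\mu_2\ne\mu_1^2$.
\end{assumption}

\begin{assumption}\label{a:f}
As $x\downarrow0$, $f_j(x)$, $m_{Yj}(x)$ and the covariance matrix of $(Y,D)$ given $X=c+jx$ have finite limits. Both $f_j(0)$ and $\omega_j=\lim \mathrm{Var}(U|X=c+jx)$ are positive, and $m_{Dj}(x)=m_{Dj}(0)+O(x^\alpha)$ for some $\alpha>0$.
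\end{assumption}

Let $K^*(t)=(\mu_2-\mu_1t)K(t)/(\mu_0\mu_2-\mu_1^2)$ and $v=\int_0^\infty K^*(t)^2dt$. Define
\[
B(h)=B_+(h_+)-B_-(h_-),\quad V_j(h_j)=\frac{v\omega_j}{nf_j(0)h_j},\quad V(h)=V_+(h_+)+V_-(h_-),
\]
and $MSE_n(h)=B(h)^2+V(h)$. The next lemma justifies this criterion.\footnote{As in AI, the criterion is an asymptotic one, since $\hat\tau$ need not have moments (Lane, 2025). We omit the common factor $\tau_D^{-2}$ throughout.}

\begin{lemma}\label{l:mse}
Let Assumptions \ref{a:k} and \ref{a:f} hold, and let $h_j\to0$ and $nh_j\to\infty$ be nonrandom. Then
\[
\tau_D\{\hat\tau(h)-\tau\}=B(h)+V(h)^{1/2}Z_n+o_p(MSE_n(h)^{1/2}),
\]
where $EZ_n=0$ and $EZ_n^2\to1$. If $E(|Y|^{2+\delta}|X=x)$ is bounded near $c$ for some $\delta>0$, then $Z_n$ is asymptotically standard normal.
\end{lemma}

A \emph{modulus} is a positive nondecreasing function $\eta$ with $\eta(0+)=0$. We call a function $R$, continuous and nonzero near zero, \emph{$\eta$-regular with index $\rho>0$} if
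\[
\sup_{1/2\le t\le1}|R(th)/R(h)-t^\rho|=O(\eta(h))\qquad (h\downarrow0).
\]
This is regular variation with a remainder. Every continuous regularly varying function of positive index is $\eta$-regular for some modulus.

\begin{assumption}\label{a:b}
For a modulus $\eta$, one of the following holds.

(N) $B_+$ and $B_-$ are $\eta$-regular with indices $\rho_+,\rho_->0$, and their product is negative near zero.

(P) $B_j(h)=\phi_jh^{\rho_j}+\{\psi_j+O(\eta(h))\}R_j(h)$, where $\phi_+\phi_->0$ and $R_j$ is positive and $\eta$-regular with index $\kappa_j>\rho_j>0$. With $h_j(z)=(z/|\phi_j|)^{1/\rho_j}$,
\begin{equation}\label{e:nd}
\liminf_{z\downarrow0}\frac{|\psi_+R_+(h_+(z))-\psi_-R_-(h_-(z))|}{R_+(h_+(z))+R_-(h_-(z))}>0 .
\end{equation}
\end{assumption}

Neither the case, nor the indices, nor any bounds on them are assumed known. Under (P), put $\Phi_j(h)=\phi_jh^{\rho_j}$ and $\Psi_j=B_j-\Phi_j$. Under (N), put $\Phi_j=B_j$ and $\Psi_j=0$. AI's notion of optimality carries over as follows.

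\begin{define}
The AFO bandwidths $\hd$ minimize $MSE_n$ over $(0,h_0]^2$, subject under (P) to $\Phi_+(h_+)=\Phi_-(h_-)$. Here $h_0$ is fixed and so small that the $B_j$ are continuous and nonzero on $(0,h_0]$ and $B\neq0$ on the feasible set. We write $M_n=MSE_n(\hd)$.
\end{define}

Under (N) this is the unrestricted optimum. Under (P) it is a restricted one, for the reason AI give: without the restriction the trade-off between bias and variance disappears. Let $\theta=1/\min_j\rho_j$, and let $\gamma=1$ under (N) and $\gamma=\min_j\kappa_j/\rho_j$ under (P). The Supplemental Material shows that
\begin{equation}\label{e:rate}
M_n=n^{-2\gamma/(2\gamma+\theta)+o(1)}.
\end{equation}

The setting of AI is a special case. Their smoothness conditions, applied to both $Y$ and $D$, give $B_j(h)=\phi_jh^2+\psi_jh^3+O(h^{3+\alpha})$ for some $\alpha\in(0,1]$ by Taylor expansion. If $\phi_+\phi_-<0$, then (N) holds with $\eta(h)=h$. If $\phi_+\phi_->0$, then (P) holds with $R_j(h)=h^3$ and $\eta(h)=h^\alpha$, and (\ref{e:nd}) is exactly their condition $\psi_+\ne(\phi_+/\phi_-)^{3/2}\psi_-$. In both cases their closed-form bandwidths are asymptotically equivalent to $\hd$, by Lemma \ref{l:afo} below.

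\subsection{Feasible Bandwidth Choice without Derivatives}
We read the bias off the way the LLR fit changes with its bandwidth. This is done at pilot bandwidths where the part of the bias that cannot be cancelled is about $L_n$ standard deviations. We require
\begin{equation}\label{e:L}
L_n\to\infty,\qquad L_n\le\log n,\qquad L_n\,\eta(n^{-a})=O(1)\ \text{ for every }a>0 .
\end{equation}
Every modulus admits such a sequence, for example $\min\{\log n,1/\eta(1/\log n)\}$. The single choice $L_n=\log\log n$ serves all the moduli $h^\alpha$ and $|\log h|^{-\lambda}$ with $\alpha,\lambda>0$.

Let $\mathcal G$ be the set of powers of two in $[n^{-1}\log n,1/\log n]$, and let $\tilde\tau$ be the pilot estimate of $\tau$ constructed in the Supplemental Material. Put
\begin{align*}
\hat\Delta_j(b)&=\hat m_{Yj}(2b)-\hat m_{Yj}(b)-\tilde\tau\{\hat m_{Dj}(2b)-\hat m_{Dj}(b)\},\\
\hat T_j(b)&=\hat\Delta_j(4b)-\hat\Delta_j(2b)^2/\hat\Delta_j(b).
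\end{align*}
The second statistic removes a leading power whatever its exponent, a device that goes back to Aitken (1926).

\medskip\noindent\emph{Step 1.} Declare (N) if $\hat\Delta_+(b)\hat\Delta_-(b)<0$ at $b=\max\mathcal G$, and (P) otherwise.

\medskip\noindent\emph{Step 2.} Let $b_j(z)=\max\{b\in\mathcal G:|\hat\Delta_j(b)|\le z\}$ and $\hat\sigma(z)=\{n\min_jb_j(z)\}^{-1/2}$. Let $\hat Q(z)=z$ if (N) is declared, and $\hat Q(z)=\sum_j|\hat T_j(b_j(z))|$ otherwise. Let $\hat z$ be the largest power of two not exceeding $e^{-\sqrt{\log n}}$ for which $\hat Q(z)\le L_n\hat\sigma(z)$. The pilot bandwidths are $b_j=b_j(\hat z)$.

\medskip\noindent\emph{Step 3.} Let $F(x_0,x_1;t)=x_0^2(x_1-x_0)^{-1}t^{\log_2(x_1/x_0)}$. If (P) is declared and $|\hat T_j(b_j)|>\hat\sigma(\hat z)\log L_n$, put
\[
y_{ji}=\hat T_j(2^ib_j)\left\{\frac{\hat T_j(2b_j)}{\hat T_j(b_j)}-\frac{\hat\Delta_j(2b_j)}{\hat\Delta_j(b_j)}\right\}^{-2},\quad i=0,1,
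\]
and $\hat\Psi_j(h)=F(y_{j0},y_{j1};h/b_j)$. Otherwise put $y_{j0}=y_{j1}=0$ and $\hat\Psi_j=0$. In either event, put
\[
\hat\Phi_j(h)=F\bigl(\hat\Delta_j(b_j)-y_{j0},\ \hat\Delta_j(2b_j)-y_{j1};\ h/b_j\bigr).
\]

Let $\hat V$ be $V$ with estimates $\hat\omega_j$ and $\hat f_j$ in place of $\omega_j$ and $f_j(0)$. We use AI's modified criterion, which squares the two bias terms separately. The selected pair $\hat h$ minimizes
\[
MMSE_n^p(h)=\{\hat\Phi_+(h_+)-\hat\Phi_-(h_-)\}^2+\{\hat\Psi_+(h_+)-\hat\Psi_-(h_-)\}^2+\hat V(h)
\]
over $(0,b_+]\times(0,b_-]$.\footnote{If a step is undefined, set $\hat h_j=n^{-1/5}$. The proof shows that this has vanishing probability.} We write $a\asymp b$ when $a/b$ is bounded away from zero and infinity.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:k}--\ref{a:b} and (\ref{e:L}) hold, and let $\hat\omega_j\pto\omega_j$ and $\hat f_j\pto f_j(0)$.

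(i) We have
\[
\frac{MSE_n(\hat h)}{MSE_n(\hd)}\pto1\quad\text{and}\quad\frac{MMSE_n^p(\hat h)}{MSE_n(\hd)}\pto1 .
\]

(ii) For $j=+,-$, $V_j(\hat h_j)-V_j(\hd_j)=o_p(M_n)$. Under (P), and under (N) with $|B_+|\asymp|B_-|$ near zero, $\hat h_+/\hd_+\pto1$ and $\hat h_-/\hd_-\pto1$.

(iii) If $K$ is Lipschitz, then $\hat\tau(\hat h)-\hat\tau(\hd)=o_p(M_n^{1/2})$. If the moment condition of Lemma \ref{l:mse} also holds, then
\[
\frac{\hat\tau_D(\hat h)\{\hat\tau(\hat h)-\tau\}-\hat B}{\hat V(\hat h)^{1/2}}\stackrel{d}{\to}N(0,1),
\]
where $\hat B=(\hat\Phi_++\hat\Psi_+)(\hat h_+)-(\hat\Phi_-+\hat\Psi_-)(\hat h_-)$.
\end{theorem}

In the setting of AI, part (ii) and the second limit in part (i) give the three conclusions of their theorem. The remaining statements do not follow from those three. To see this, take a smooth design under (P) and supply their criterion with the true constants, except that $\hat\phi_+=\phi_+(1+1/\log n)$. Their theorem gives $\hat h_+\asymp n^{-1/7}$ and $\hat\phi_+\hat h_+^2-\phi_-\hat h_-^2=O(n^{-3/7})$. The actual bias is then of order $n^{-2/7}/\log n$, so that $MSE_n(\hat h)/M_n\to\infty$.

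Like AI's result, Theorem \ref{t:main} concerns a fixed distribution. It therefore does not conflict with the logarithmic cost of adapting uniformly over H\"older classes (Lepski, 1990). The confidence intervals implied by part (iii) are likewise pointwise. For uniform coverage under a known smoothness bound, see Armstrong and Koles\'ar (2018) and Noack and Rothe (2024).

\subsection{Limits of Automatic Bandwidth Choice}
We next ask how fast the bandwidths can converge and whether a modulus must be prescribed. Fix $0<\lambda\le1$ and let $r_n=\log\log n/(\log n)^\lambda$.

\begin{theorem}\label{t:rate}
Let Assumptions \ref{a:k} and \ref{a:f} hold. Suppose that near zero the $B_j$ are continuously differentiable, have opposite signs, and satisfy $|B_+|\asymp|B_-|$ and $hB_j'(h)/B_j(h)=\rho+O(|\log h|^{-\lambda})$ for some $\rho>0$. If $L_n=(\log n)^\lambda$ and the errors of $\hat\omega_j$ and $\hat f_j$ are $O_p(r_n)$, then $\hat h_j/\hd_j=1+O_p(r_n)$.
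\end{theorem}

For the lower bounds, take the triangular kernel and $c=0$. Under the distribution $P_g$, $X$ is uniform on $[-1,1]$, the treatment probability is $3/4$ on the right and $1/4$ on the left, and $Y-\mathrm{sign}(X)g(|X|)$ is standard normal and independent of $(X,D)$. Let $\mathcal F$ consist of the smooth positive functions on $(0,1]$ with $g(1)=1$ for which
\[
\epsilon_g(x)=xg'(x)/g(x)-2
\]
lies in $[0,\delta_0]$ and tends to zero as $x\downarrow0$. The constant $\delta_0\le1$ is small, and we take $h_0=1$. Each $P_g$ with $g\in\mathcal F$ has $\tau=0$ and satisfies (N) with $\rho_\pm=2$ and a modulus that depends on $g$. It satisfies the conditions on $B_j$ in Theorem \ref{t:rate} if $\epsilon_g(x)\le|\log x|^{-\lambda}$.

\begin{theorem}\label{t:low}
Let $\tilde h$ be any data-driven pair of bandwidths in $(0,1]^2$.

(i) Suppose that $\tilde h_j/\hd_j\pto1$, $j=+,-$, whenever $g\in\mathcal F$ is a multiple of $x^2$ near zero. Then for some $g\in\mathcal F$, along a subsequence,
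\[
MSE_n(\tilde h)/M_n\pto\infty\quad\text{and}\quad\{\hat\tau(\tilde h)-\tau\}^2/M_n\pto\infty .
\]
In particular, no $\tilde h$ has $MSE_n(\tilde h)/M_n\pto1$ for all $g\in\mathcal F$.

(ii) For some $g\in\mathcal F$ with $\epsilon_g(x)\le|\log x|^{-\lambda}$, $\tilde h_+/\hd_+-1$ is not $o_p(r_n)$.
\end{theorem}

Thus optimal selection is possible for each modulus, but not for all moduli at once, even when the index is known to be two. Part (ii) shows that the rate in Theorem \ref{t:rate} is the best possible, including the factor $\log\log n$.

\section{Examples}
Our results are asymptotic, and we have not studied the method by simulation. We illustrate their scope with designs in which the bias can be computed.

Let $K$ be triangular and write $m_{Uj}(x)=m_{Uj}(0)+\beta_jx+g_j(x)$. The LLR reproduces the linear part. If $f$ is constant near $c$, then $B_j(h)=\int_0^1K^*(t)g_j(th)dt$, so a term $x^\rho$ in $g_j$ contributes $C_\rho h^\rho$, where
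\[
C_\rho=6(1-\rho)/\{(\rho+1)(\rho+2)(\rho+3)\}.
\]
More generally, suppose that $g_j$ is $\eta$-regular with index $\rho\ne1$ and that $f_j(x)=f_j(0)+O(\eta(x))$. The weight $K^*$ then changes by $O(\eta(h))$, and (\ref{e:unif}) below gives $B_j(h)=\{C_\rho+O(\eta(h))\}g_j(h)$, which is $\eta$-regular.

The table gives the exponent $q$ in $M_n=n^{-q+o(1)}$, obtained from (\ref{e:rate}).

\begin{center}\small
\begin{tabular}{cllccc}
\hline\hline
Design & $g_+(x)$ & $g_-(x)$ & Case & $q$ & Covered by AI\\ \hline
1 & $x^2+x^3$ & $-x^2$ & (N) & $4/5$ & yes\\
2 & $x^2+x^3$ & $x^2$ & (P) & $6/7$ & yes\\
3 & $x^2+x^3$ & $x^3+x^4$ & (P) & $16/19$ & no\\
4 & $x^4$ & $-x^4$ & (N) & $8/9$ & no\\
5 & $x^2\log(1/x)$ & $-x^2$ & (N) & $4/5$ & no\\
6 & $x^{3/2}+x^2$ & $x^{3/2}$ & (P) & $4/5$ & no\\
7 & $x^{1/2}$ & $x^2$ & (N) & $1/2$ & no\\ \hline
\end{tabular}
\end{center}

The same procedure, with $L_n=\log\log n$, attains $M_n$ in all seven designs. Designs 3 and 4 are smooth but have vanishing curvature, and Designs 5--7 have no second derivative at the cut-off. In Design 7, bandwidths of the customary order $n^{-1/5}$ would give $q=1/5$.

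\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
\textsc{Aitken, A. C.} (1926): ``On Bernoulli's numerical solution of algebraic equations,'' \emph{Proceedings of the Royal Society of Edinburgh}, 46, 289--305.

\textsc{Arai, Y., and H. Ichimura} (2016): ``Optimal bandwidth selection for the fuzzy regression discontinuity estimator,'' \emph{Economics Letters}, 141, 103--106; arXiv:1509.00676.

\textsc{Arai, Y., and H. Ichimura} (2018): ``Simultaneous selection of optimal bandwidths for the sharp regression discontinuity estimator,'' \emph{Quantitative Economics}, 9, 441--482.

\textsc{Armstrong, T. B., and M. Koles\'ar} (2018): ``Optimal inference in a class of regression models,'' \emph{Econometrica}, 86, 655--683.

\textsc{Bingham, N. H., C. M. Goldie, and J. L. Teugels} (1987): \emph{Regular Variation}. Cambridge University Press.

\textsc{Calonico, S., M. D. Cattaneo, and M. H. Farrell} (2020): ``Optimal bandwidth choice for robust bias-corrected inference in regression discontinuity designs,'' \emph{Econometrics Journal}, 23, 192--210.

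\textsc{Calonico, S., M. D. Cattaneo, and R. Titiunik} (2014): ``Robust nonparametric confidence intervals for regression-discontinuity designs,'' \emph{Econometrica}, 82, 2295--2326.

\textsc{Drees, H., and E. Kaufmann} (1998): ``Selecting the optimal sample fraction in univariate extreme value estimation,'' \emph{Stochastic Processes and their Applications}, 75, 149--172.

\textsc{Ga\"iffas, S.} (2005): ``Convergence rates for pointwise curve estimation with a degenerate design,'' \emph{Mathematical Methods of Statistics}, 14, 1--27.

\textsc{Gasser, T., A. Kneip, and W. K\"ohler} (1991): ``A flexible and fast method for automatic smoothing,'' \emph{Journal of the American Statistical Association}, 86, 643--652.

\textsc{Hahn, J., P. Todd, and W. van der Klaauw} (2001): ``Identification and estimation of treatment effects with a regression-discontinuity design,'' \emph{Econometrica}, 69, 201--209.

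\textsc{Hall, P., and A. H. Welsh} (1985): ``Adaptive estimates of parameters of regular variation,'' \emph{Annals of Statistics}, 13, 331--341.

\textsc{Imbens, G., and K. Kalyanaraman} (2012): ``Optimal bandwidth choice for the regression discontinuity estimator,'' \emph{Review of Economic Studies}, 79, 933--959.

\textsc{Kotlyarova, Y., M. M. A. Schafgans, and V. Zinde-Walsh} (2016): ``Smoothness: bias and efficiency of nonparametric kernel estimators,'' in \emph{Essays in Honor of Aman Ullah}, Advances in Econometrics, 36. Emerald.

\textsc{Lane, S.} (2025): ``The moment is here: a generalized class of estimators for fuzzy regression discontinuity designs,'' arXiv:2511.03424.

\textsc{Lepski, O. V.} (1990): ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory of Probability and Its Applications}, 35, 454--466.

\textsc{Noack, C., and C. Rothe} (2024): ``Bias-aware inference in fuzzy regression discontinuity designs,'' \emph{Econometrica}, 92, 687--711.

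\textsc{Ruppert, D.} (1997): ``Empirical-bias bandwidths for local polynomial nonparametric regression and density estimation,'' \emph{Journal of the American Statistical Association}, 92, 1049--1062.

\textsc{Sun, Y.} (2005): ``Adaptive estimation of the regression discontinuity model,'' working paper, University of California, San Diego.\par}

\newpage
\appendix
\noindent{\bf\LARGE Supplemental Material}

\bigskip\noindent
Section A studies the AFO bandwidths, Section B proves the results of the text, and Section C constructs the pilot estimates. We abbreviate ``with probability approaching one'' to w.p.a.1.

We use three facts about a function $R$ that is regularly varying at zero with index $\rho$ (Bingham, Goldie, and Teugels, 1987, Theorems 1.5.2, 1.5.6 and 1.5.12).
\begin{itemize}
\item $R(th)/R(h)\to t^\rho$ locally uniformly in $t>0$, and uniformly on bounded sets if $\rho>0$.
\item (Potter's bounds.) For each $\varepsilon>0$ and all small $h\le h'$, $R(h')/R(h)$ lies between $(1-\varepsilon)(h'/h)^{\rho-\varepsilon}$ and $(1+\varepsilon)(h'/h)^{\rho+\varepsilon}$.
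\item If $\rho>0$, then $|R|$ has an asymptotic inverse, which is regularly varying with index $1/\rho$.
\end{itemize}
If $R$ is $\eta$-regular, chaining the definition gives $R(th)/R(h)=t^\rho\exp\{O(\eta(h))(1+|\log t|)\}$ for $0<t\le1$. Since $\rho>0$, it follows that
\begin{equation}\label{e:unif}
\sup_{0<t\le1}|R(th)/R(h)-t^\rho|=O(\eta(h)).
\end{equation}

\section{Properties of the AFO Bandwidths}
Under (P), $h_j(z)$ is an asymptotic inverse of $|B_j|$. Under (N), let $h_j(z)$ denote any such inverse. Put $h(z)=(h_+(z),h_-(z))$ and
\[
\sigma_n(z)=\{n\min_jh_j(z)\}^{-1/2},\qquad
Q(z)=\begin{cases}z&\text{under (N)},\\ \sum_jR_j(h_j(z))&\text{under (P)}.\end{cases}
\]
These are regularly varying with indices $-\theta/2$ and $\gamma$. Choose $z_n,\zeta_n\to0$ with $Q(z_n)\sim\sigma_n(z_n)$ and $Q(\zeta_n)\sim L_n\sigma_n(\zeta_n)$, and let $s_n=\sigma_n(\zeta_n)$. Potter's bounds give
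\begin{equation}\label{e:scales}
z_n=n^{-\frac1{2\gamma+\theta}+o(1)},\qquad \frac{\zeta_n}{z_n}=L_n^{\frac2{2\gamma+\theta}+o(1)},\qquad \frac{\sigma_n(z_n)}{s_n}=L_n^{\frac\theta{2\gamma+\theta}+o(1)}.
\end{equation}
Let $MMSE_n$ be $MMSE_n^p$ with the true $\Phi_j$, $\Psi_j$ and $V$. Then $MMSE_n(\hd)=M_n$.

\begin{lemma}\label{l:afo}
Let Assumptions \ref{a:k}--\ref{a:b} hold.

(a) $\hd_j=O(h_j(z_n))$ and $M_n\asymp V(\hd)\asymp\sigma_n(z_n)^2$. In particular, (\ref{e:rate}) holds.

(b) If $h\to0$ and $MMSE_n(h)\le(1+o(1))M_n$, then
\[
MMSE_n(h)\sim M_n,\quad B(h)-B(\hd)=o(M_n^{1/2}),\quad V_j(h_j)-V_j(\hd_j)=o(M_n).
\]
Under (P), or under (N) with $|B_+|\asymp|B_-|$, also $h_j/\hd_j\to1$.
\end{lemma}

\noindent\textbf{Proof}: Under (P), let $A(z)=\Psi_+(h_+(z))-\Psi_-(h_-(z))$. By (\ref{e:nd}), $|A|\asymp Q$. A side with $\kappa_j/\rho_j>\gamma$ contributes $o(Q)$ to $A$, so $A$ is regularly varying with index $\gamma$.

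(a) Evaluating the criterion at $h(z_n)$ gives $M_n=O(Q(z_n)^2)$. Hence $\hd\to0$. Under (N), $|B_j(\hd_j)|=O(z_n)$. Under (P), $\hd=h(z^\dagger)$ with $Q(z^\dagger)=O(Q(z_n))$. In both cases $\hd_j=O(h_j(z_n))$, and so $\sigma_n(z_n)^2=O(V(\hd))$. Since $V(\hd)\le M_n$, this proves (a).

(b) Consider (N). Put $k_j=h_j(M_n^{1/2})$, $c_j=V_j(k_j)/M_n$ and $x_j=(h_j/k_j)^{\rho_j}$. Uniformly for bounded $x$,
\[
MSE_n(h)/M_n=(x_++x_-)^2+\sum_jc_jx_j^{-1/\rho_j}+o(1).
\]
For the given sequence, the bound on the bias shows that $x_j$ is bounded, and the bound on the variance then shows that $c_j$ is bounded. Pass to a subsequence with $c_j\to\bar c_j$. Let $H$ be the limiting function on $[0,\infty)^2$, with terms having $\bar c_j=0$ omitted.

Since $MSE_n\ge M_n$, we have $H\ge1$, so some $\bar c_j$ is positive. Thus $H$ is strictly convex where it is finite. Any limit point of the given sequence has $H\le1$, and is therefore the unique minimizer $x^*$. Each of the three terms has lower limit at least its value in $H(x^*)$, and their sum tends to $H(x^*)=1$. Hence each term converges to that value. The same is true of $\hd$, which proves the displayed claims. If $|B_+|\asymp|B_-|$, then $k_+\asymp k_-$. Both $\bar c_j$, and hence both $x_j^*$, are then positive, so $h_j/\hd_j\to1$.

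Consider (P). From $V(h)=O(M_n)$ we get $\min_jh_j(z_n)=O(\min_jh_j)$, and so $z_n=O(\max_j|\Phi_j(h_j)|)$. Also $\Phi_+(h_+)-\Phi_-(h_-)=O(M_n^{1/2})=o(z_n)$, because $\gamma>1$. With $z=|\Phi_+(h_+)|$, it follows that $h_j\sim h_j(z)$ on both sides. Therefore
\[
MMSE_n(h)=\{\Phi_+(h_+)-\Phi_-(h_-)\}^2+(1+o(1))\{A(z)^2+V(h(z))\}.
\]
The expression in the last braces is at least $M_n$. Hence it is $(1+o(1))M_n$, and the first term is $o(M_n)$. This forces $z\asymp z_n$, and likewise $z^\dagger\asymp z_n$.

Locally uniformly in $t>0$, the value of that expression at $tz^\dagger$ is $A(z^\dagger)^2t^{2\gamma}+V(\hd)t^{-\theta}+o(M_n)$. Both coefficients are of exact order $M_n$. After division by $M_n$, every subsequential limit of this function has a unique minimizer, which must be $t=1$. So $z/z^\dagger\to1$, and all the claims follow. \hfill$\square$

\section{Proofs}
\textbf{Proof of Lemma \ref{l:mse}}: On side $j$, let $t_i=j(X_i-c)/h$, $p_i=(1,t_i)'$ and $K_i=h^{-1}K(t_i)1\{t_i>0\}$. Put $\hat S=n^{-1}\sum_iK_ip_ip_i'$, $S=E\hat S$ and $\beta=S^{-1}E(K_ip_iW_i)$. As $h\to0$, $S$ tends to the invertible matrix $f_j(0)(\mu_{k+l})_{k,l=0,1}$, and $\beta\to(m_{Wj}(0),0)'$. Define $N_{Wj}(h)=\hat m_{Wj}(h)-m_{Wj}(0)-B_{Wj}(h)$. Then
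\begin{equation}\label{e:N}
N_{Wj}(h)=(1,0)\hat S^{-1}G,\qquad G=n^{-1}\sum_iK_ip_i(W_i-p_i'\beta).
\end{equation}
Both $\hat S-S$ and $G$ have mean zero and second moments $O(1/(nh))$. Since $m_{U+}(0)=m_{U-}(0)$, we have the identity
\begin{equation}\label{e:id}
\hat\tau_D(h)\{\hat\tau(h)-\tau\}=B(h)+N_{U+}(h_+)-N_{U-}(h_-).
\end{equation}
Now $\hat\tau_D(h)\pto\tau_D$, and replacing $\hat S$ by $S$ changes $N_{Uj}$ by $o_p(V_j^{1/2})$. The two resulting averages are uncorrelated, because their summands have mean zero and disjoint supports. Their variances are $(1+o(1))V_j$, because $E(U_i|X_i)-p_i'\beta\to0$ uniformly where $K_i\ne0$. Let $Z_n$ be their difference divided by $V^{1/2}$. Under the moment condition, its Lyapunov ratio is $O(\sum_j(nh_j)^{-\delta/2})$. \hfill$\square$

\begin{lemma}\label{l:noise}
Let Assumptions \ref{a:k} and \ref{a:f} hold, and let $N=N_{Wj}$ with $W\in\{Y,D,U\}$.

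(a) There are events $E_n$ with $P(E_n)\to1$ and a constant $C$ such that $E\{1_{E_n}N(h)^2\}\le C/(nh)$ for all $h\in\mathcal G\cup16\mathcal G$.

(b) Let $K$ be Lipschitz, $h_n\to0$ and $nh_n\to\infty$. If $\tilde h/h_n\pto1$, then $N(\tilde h)-N(h_n)=o_p((nh_n)^{-1/2})$. If $\tilde h\pto0$ and $\tilde h\ge h_n$ w.p.a.1, then $N(\tilde h)=O_p((nh_n)^{-1/2})$.
\end{lemma}

\noindent\textbf{Proof}: (a) The sum of $1/(nh)$ over the grid tends to zero. By Chebyshev's inequality, the matrices $\hat S^{-1}$ are uniformly bounded on the grid w.p.a.1. Now use (\ref{e:N}).

(b) The entries of $\hat S-S$ and $G$ are linear combinations, with coefficients that converge as $h\to0$, of averages
\[
\xi(h)=n^{-1}\sum_i\{K_it_i^lW_i-E(K_it_i^lW_i)\},\qquad l\le2,\quad W\in\{1,Y,D\}.
\]
On $[1/2,2]$, the map $t\mapsto\xi(th)$ is absolutely continuous, and its derivative has second moment $O(1/(nh))$. By the Cauchy--Schwarz inequality, $|\xi(th)-\xi(h)|\le|t-1|^{1/2}\Gamma(h)$ with $E\Gamma(h)^2=O(1/(nh))$. This gives the first claim. Summing second moments over the blocks $[2^kh_n,2^{k+1}h_n]$ shows that the supremum of $|\xi|$ between $h_n$ and a small constant is $O_p((nh_n)^{-1/2})$. This gives the second. \hfill$\square$

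\medskip
The next lemma is the main step. It shows that each bias term is recovered with an absolute error that is small relative to $M_n^{1/2}$, although under (P) the leading term is itself of larger order.

\begin{lemma}\label{l:fit}
Let Assumptions \ref{a:k}--\ref{a:b} and (\ref{e:L}) hold. Then w.p.a.1 the correct case is declared and $b_j\asymp h_j(\zeta_n)$. Moreover,
\[
\sup_{0<h\le b_j}\bigl\{|\hat\Phi_j(h)-\Phi_j(h)|+|\hat\Psi_j(h)-\Psi_j(h)|\bigr\}=O_p(s_n\log L_n)=o_p(M_n^{1/2}).
\]
\end{lemma}

\noindent\textbf{Proof}: The last equality follows from (\ref{e:scales}) and Lemma \ref{l:afo}(a). On side $j$, write $u=2^{\rho_j}$ and, under (P), $w=2^{\kappa_j}$.

\emph{The differences.} Let $\Delta_j(b)=B_j(2b)-B_j(b)$, so that $\Delta_j(b)\sim(u-1)B_j(b)$. Then
\[
\hat\Delta_j(b)-\Delta_j(b)=N_{Uj}(2b)-N_{Uj}(b)-(\tilde\tau-\tau)\{\hat m_{Dj}(2b)-\hat m_{Dj}(b)\}.
\]
Fix $\varepsilon>0$ and let $b$ range over the powers of two in $[\varepsilon h_j(\zeta_n),8/\log n]$. By (\ref{e:scales}), the lower end eventually exceeds $n^{-1}\log n$. Summing the geometric series of bounds in Lemma \ref{l:noise}(a) shows that all the noise terms are uniformly $O_p(s_n)$. Also $B_{Dj}(b)=O(b^\alpha)$. Lemma \ref{l:pilot}, whose proof does not use the present lemma, and (\ref{e:scales}) give $\tilde\tau-\tau=O_p(s_n\log^3n)$. Since $s_n$ is polynomially small in $n$, we obtain, uniformly in $b$,
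\begin{equation}\label{e:err}
|\hat\Delta_j(b)-\Delta_j(b)|\le O_p(s_n)(1+b^\alpha\log^3n).
\end{equation}
If $b^\alpha\log^3n\le1$, the error is $O_p(s_n)$, whereas $L_ns_n=O(\zeta_n)=O(|\Delta_j(b)|)$. Otherwise $|\Delta_j(b)|$ exceeds a negative power of $\log n$, and the error is polynomially small. Hence $\hat\Delta_j(b)/\Delta_j(b)\pto1$ uniformly. In particular, Step 1 is correct w.p.a.1.

\emph{The stopping rule.} Let $z$ range over $[\varepsilon\zeta_n,e^{-\sqrt{\log n}}]$. By Potter's bounds, there is a constant $C_0$, free of $\varepsilon$, such that for large $n$
\begin{align*}
|\Delta_j(b)|&\ge2z&&\text{if }C_0h_j(z)\le b\le1/\log n,\\
|\Delta_j(b)|&\le z/2&&\text{if }h_j(z)/C_0\le b\le2h_j(z)/C_0 .
\end{align*}
Apply the preceding paragraph with a smaller $\varepsilon$. It shows that w.p.a.1, $b_j(z)/h_j(z)\in[1/C_0,C_0]$ for all these $z$. At such bandwidths $b^\alpha\log^3n\to0$, so the bound in (\ref{e:err}) is $O_p(s_n)$.

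Under (P), put $b=b_j(z)$, $a=(u-1)\Phi_j(b)$ and $d=(w-1)\psi_jR_j(b)$. Then $|a|\asymp z$ and $d=O(Q(z))$, and
\begin{equation}\label{e:two}
\hat\Delta_j(2^ib)=au^i+dw^i+O_p\{\eta(16b)Q(z)+s_n\},\qquad i=0,\dots,3 .
\end{equation}
For any numbers $x_i=au^i+e_i$,
\[
x_2-\frac{x_1^2}{x_0}=\frac{a(e_2-2ue_1+u^2e_0)+e_0e_2-e_1^2}{a+e_0}.
\]
Here $e_i=O_p(Q(z))=o_p(|a|)$. Therefore, uniformly in $z$,
\begin{equation}\label{e:T}
\hat T_j(2^ib)=(w-u)^2dw^i+O_p\{\eta(16b)Q(z)+Q(z)^2/z+s_n\},\qquad i=0,1 .
\end{equation}
The remainder is $o_p(Q(z))$. By (\ref{e:nd}), the sum of $|d|$ over the two sides is of exact order $Q(z)$.

In both cases, then, $\hat Q/\hat\sigma$ is w.p.a.1 within a constant factor of $Q/\sigma_n$ on the whole range, and the factor is free of $\varepsilon$. The function $Q/\sigma_n$ has positive index and is asymptotic to $L_n$ at $\zeta_n$. So the inequality in Step 2 fails for $z\ge C\zeta_n$ if $C$ is large, and it holds on $[\varepsilon\zeta_n,2\varepsilon\zeta_n]$ if $\varepsilon$ is small. Thus $\hat z\asymp\zeta_n$, $b_j\asymp h_j(\zeta_n)$ and $\hat\sigma(\hat z)\asymp s_n$ w.p.a.1.

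\emph{The extrapolation.} We have $Q(\hat z)\asymp L_ns_n$, and $b_j$ is polynomially small. By (\ref{e:L}), $\eta(16b_j)Q(\hat z)=O_p(s_n)$. Under (P), $Q(\hat z)/\hat z$ is polynomially small as well, so $Q(\hat z)^2/\hat z=o_p(s_n)$.

The function $F$ is homogeneous of degree one in $(x_0,x_1)$. For $\rho>0$, its gradient near $(1,2^\rho)$ is bounded uniformly in $t\in(0,1]$. Hence, if $x_i=a2^{i\rho}+O(s)$ for $i=0,1$ and $s=o(|a|)$, then
\begin{equation}\label{e:F}
\sup_{0<t\le1}|F(x_0,x_1;t)-at^\rho/(2^\rho-1)|=O(s).
\end{equation}

Under (N), $|B_j(b_j)|\asymp L_ns_n$ and
\begin{equation}\label{e:one}
\hat\Delta_j(2^ib_j)=(u-1)B_j(b_j)u^i+O_p(s_n),\qquad i=0,1 .
\end{equation}
By (\ref{e:F}) and (\ref{e:unif}), both $\hat\Phi_j(tb_j)$ and $B_j(tb_j)$ equal $B_j(b_j)t^{\rho_j}+O_p(s_n)$, uniformly in $t\le1$. This proves the claim under (N).

Under (P), the remainders in (\ref{e:two}) and (\ref{e:T}) are $O_p(s_n)$ at $z=\hat z$. By (\ref{e:unif}), $\Psi_j(tb_j)=dt^{\kappa_j}/(w-1)+O_p(s_n)$ uniformly in $t\le1$. There are two possibilities.

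If the threshold in Step 3 is not exceeded, (\ref{e:T}) gives $d=O_p(s_n\log L_n)$. This bounds $\Psi_j$, and (\ref{e:F}) with $s=s_n\log L_n$ bounds $\hat\Phi_j-\Phi_j$.

If it is exceeded, then $s_n/|d|=o_p(1)$. The two ratios in Step 3 equal $w+O_p(s_n/|d|)$ and $u+O_p(Q(\hat z)/\hat z)$. Consequently
\[
y_{ji}=dw^i+O_p(s_n),\qquad \hat\Delta_j(2^ib_j)-y_{ji}=au^i+O_p(s_n).
\]
Applying (\ref{e:F}) to each of these completes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t:main}}: The square root of each modified criterion is the Euclidean norm of a vector with three entries. By Lemma \ref{l:fit} and the consistency of $\hat\omega_j$ and $\hat f_j$, uniformly on $(0,b_+]\times(0,b_-]$,
\[
|MMSE_n^p(h)^{1/2}-MMSE_n(h)^{1/2}|\le o_p(1)\{M_n^{1/2}+MMSE_n(h)^{1/2}\}.
\]
This set contains $\hd$ w.p.a.1, because $\hd_j=O(h_j(z_n))=o(h_j(\zeta_n))$. Hence $MMSE_n(\hat h)\le(1+o_p(1))M_n$. Applying Lemma \ref{l:afo}(b) along almost surely convergent subsequences gives parts (i) and (ii), together with $B(\hat h)-B(\hd)=o_p(M_n^{1/2})$.

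For part (iii), pass to a subsequence along which $V_j(\hd_j)/M_n$ converges. If the limit is positive, then $\hat h_j/\hd_j\pto1$ by part (ii). If it is zero, there is a nonrandom $h_n$ with $1/(nh_n)=o(M_n)$ such that $\min(\hat h_j,\hd_j)\ge h_n$ w.p.a.1. In either event, Lemma \ref{l:noise}(b) gives
\[
N_{Wj}(\hat h_j)-N_{Wj}(\hd_j)=o_p(M_n^{1/2}),\qquad W=U,D.
\]
Thus $\hat\tau_D(\hat h)\pto\tau_D$, and (\ref{e:id}) gives the equivalence of the two estimators. Finally, $\hat B-B(\hat h)=o_p(M_n^{1/2})$ by Lemma \ref{l:fit}. Since $V(\hd)\asymp M_n$, part (ii) gives $\hat V(\hat h)/V(\hd)\pto1$. The normal limit now follows from (\ref{e:id}) and Lemma \ref{l:mse}. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t:rate}}: Case (N) and (\ref{e:L}) hold with $\eta(h)=|\log h|^{-\lambda}$. So $t_j=\log(\hat h_j/\hd_j)\pto0$, and both minimizers are interior w.p.a.1.

By (\ref{e:one}), the exponent of $\hat\Phi_j$ is $\rho+O_p(1/L_n)$, and $\hat\Phi_j(b_j)/B_j(b_j)=1+O_p(1/L_n)$. Below $b_j$, $hB_j'/B_j$ is also $\rho+O_p(1/L_n)$. Since $h_+(z)\asymp h_-(z)$, Lemma \ref{l:afo}(a) gives $\hd_j\asymp h_j(z_n)$, so $\log(b_j/\hd_j)=O_p(\log L_n)$. As $\log L_n/L_n=\lambda r_n$, we obtain
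\[
\hat\Phi_j(\hat h_j)=B_j(\hd_j)e^{\rho t_j}\{1+O_p(r_n)\}.
\]
The first-order conditions for $\hd$ are $2(|B_+|+|B_-|)h_j|B_j'|=V_j$. Those for $\hat h$ are the same with $\hat\Phi_j$ and $\hat V_j$. Dividing one by the other gives
\[
\log(\pi_+e^{\rho t_+}+\pi_-e^{\rho t_-})+(\rho+1)t_j=O_p(r_n),\qquad j=+,-,
\]
where the weights $\pi_j=|B_j(\hd_j)|/|B(\hd)|$ sum to one. The logarithm is at most $\rho\max_j|t_j|$ in absolute value. Hence $\max_j|t_j|=O_p(r_n)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t:low}}: We repeat a standard contiguity argument at a sequence of scales. Under $P_g$,
\[
B_+(h)=-B_-(h)=\int_0^1K^*(t)g(th)dt,\qquad t^{2+\delta_0}\le g(th)/g(h)\le t^2 .
\]
Since $C_2\ne0$, a small $\delta_0$ ensures that $|B_j|\asymp g$ on $(0,1]$, uniformly over $\mathcal F$. Differentiating under the integral gives $hB_j'(h)/B_j(h)=2+O(\sup_{x\le h}\epsilon_g(x))$. This verifies the statements preceding the theorem.

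\emph{One perturbation.} Let $g\in\mathcal F$ equal $ax^2$ near zero. For large $n$, its AFO pair is $(h_n,h_n)$, where $h_n$ is a fixed multiple of $a^{-2/5}n^{-1/5}$. Take $0<\delta\le\delta_0$ and $\ell>0$. Let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,0]$ and $\chi=\ell$ on $[\ell+1,\infty)$. Define
\[
g_n(x)=g(x)\exp\{-\delta\chi(\log(x_n/x))\},\qquad x_n=h_ne^{2\ell+1}.
\]
For part (i), $\delta$ and $\ell$ are fixed. For part (ii), $\delta=(\log n)^{-\lambda}$ and $\ell=\frac15\log(1/\delta)$. In both cases $x_n\to0$, so $g_n\in\mathcal F$ for large $n$, and $g_n(x)=ae^{-\delta\ell}x^2$ on $(0,h_ne^\ell]$. Moreover,
\[
n\int_0^1(g_n-g)^2\le na^2\delta^2\int_0^{x_n}x^4\log^2(x_n/x)\,dx=O(\delta^2e^{10\ell})=O(1).
\]
Given the $X_i$, the log likelihood ratio is $N(I/2,I)$ under $P_{g_n}$, where $I=\sum_i(g_n-g)^2(|X_i|)=O_p(1)$. Hence the law of the sample under $P_{g_n}$ is contiguous to that under $P_g$. Fix an integer $k\ge1$.

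\emph{Part (i).} Under $P_g$, we have $\tilde h_j/h_n\pto1$. By (\ref{e:id}) and Lemma \ref{l:noise}(b), also $\hat\tau(\tilde h)-\hat\tau(h_n,h_n)=o_p(n^{-2/5})$. Both statements transfer to $P_{g_n}$.

Given the $(X_i,D_i)$, $\hat\tau(h_n,h_n)$ is normal with a variance that does not depend on $g_n$. On each side the LLR weights sum to one and $O_p(nh_n)$ of them are nonzero, so the reciprocal of this variance is $O_p(n^{4/5})$. There is thus a constant $t>0$, free of $\delta$ and $\ell$, such that
\[
\mathcal A=\bigl\{\min(V(\tilde h),\hat\tau(\tilde h)^2)>tn^{-4/5}\bigr\}
\]
has $P_{g_n}(\mathcal A)>1-1/k$ for large $n$. On the other hand, using the bandwidth $e^{2\delta\ell/5}h_n$ on both sides gives $M_n(g_n)\le e^{-2\delta\ell/5}M_n(g)$. Take $\delta=\delta_0/k$, and take $\ell$ so large that $kM_n(g_n)<tn^{-4/5}$.

\emph{Part (ii).} We may suppose that $\tilde h_+/\hd_+-1=o_p(r_n)$ for every $g$ that is quadratic near zero and has $\epsilon_g(x)\le|\log x|^{-\lambda}$, since otherwise there is nothing to prove. If $g$ is such a function, so is $g_n$, because $\epsilon_{g_n}$ differs from $\epsilon_g$ only within $[1/n,x_n]$, where it is at most $\delta$. By contiguity,
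\[
\mathcal A=\{\tilde h_+<h_ne^{\lambda r_n/50}\}
\]
has $P_{g_n}(\mathcal A)>1-1/k$ for large $n$. Since $\ell\to\infty$, a bandwidth above $h_ne^\ell$ has squared bias of larger order than $n^{-4/5}$ under $g_n$. The minimizer under $g_n$ therefore lies in the quadratic region, and
\[
\hd_+=h_ne^{2\delta\ell/5}=h_ne^{2\lambda r_n/25}>h_ne^{\lambda r_n/25}.
\]

\emph{Iteration.} In either part, start from $g^{(0)}(x)=x^2$. Perturbing $g^{(k-1)}$ at a large sample size $n_k$ gives $g^{(k)}$ and an event $\mathcal A_k$. For fixed $n_k$, both $P_g(\mathcal A_k)$ and $M_{n_k}(g)$ are continuous in $g$ under the supremum norm, and the set of minimizers is upper semicontinuous. The strict inequalities obtained at stage $k$ thus hold throughout a closed ball around $g^{(k)}$.

Choose each $n_k$ so large that $g^{(k)}$ lies in the interior of all earlier balls and $x_{n_k}<1/k$. Then $g^{(k)}$ converges uniformly to a function $g$ that lies in every ball. The stages alter $\epsilon_g$ on disjoint intervals, by amounts that tend to zero. So $g\in\mathcal F$, and in part (ii) $\epsilon_g(x)\le|\log x|^{-\lambda}$. This $g$ has the asserted behavior along $n_k$.

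Lastly, a selector with $MSE_n(\tilde h)/M_n\pto1$ on all of $\mathcal F$ would satisfy the premise of part (i), by Lemma \ref{l:afo}(b). This is a contradiction. \hfill$\square$

\section{Construction of the Pilot Estimates}
The pilot $\tilde\tau$ may lose logarithmic factors, so a rule in the style of Lepski (1990) is adequate. Call $(t,b)\in\mathbb R\times\mathcal G$ \emph{admissible} if there are real numbers $\mu,a_+,a_-$ and exponents $q_+,q_-\ge1/\log n$ such that
\[
|\hat m_{Yj}(h)-t\,\hat m_{Dj}(h)-\mu-a_jh^{q_j}|\le(nh)^{-1/2}\log n
\]
for $j=+,-$ and all $h\in\mathcal G$ with $h\le b$. Let $\tilde\tau$ be a measurable choice of $t$ among the admissible pairs with the largest $b$, and zero if there is none.

\begin{lemma}\label{l:pilot}
Under Assumptions \ref{a:k}--\ref{a:b}, $\tilde\tau-\tau=O_p(M_n^{1/2}\log^2n)$.
\end{lemma}

\noindent\textbf{Proof}: Let $b^*$ be the power of two with $1\le nb^*M_n<2$. By Lemma \ref{l:afo}(a), $b^*\asymp\min_jh_j(z_n)$. It is polynomially small, and $b^*,2b^*,4b^*\in\mathcal G$ for large $n$.

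For $h\le4b^*$, $B_j(h)$ under (N), and $\Psi_j(h)$ under (P), is $O(Q(z_n))$ and hence $O((nh)^{-1/2})$. Since $\mathcal G$ has $O(\log n)$ elements, Lemma \ref{l:noise}(a) gives $\max_{\mathcal G}(nh)^{1/2}|N_{Uj}(h)|=O_p(\sqrt{\log n})$. So $(\tau,4b^*)$ is admissible w.p.a.1, with $\mu=m_{U\pm}(0)$ and with $(a_j,q_j)$ equal to $(0,1)$ under (N) and $(\phi_j,\rho_j)$ under (P).

Subtract these inequalities from those of the selected pair, whose parameters we mark with tildes. For $h=b^*,2b^*,4b^*$,
\[
(\tilde\tau-\tau)\hat m_{Dj}(h)+(\tilde\mu-\mu)+\tilde a_jh^{\tilde q_j}-a_jh^{q_j}=O_p(M_n^{1/2}\log n).
\]
With $u=2^{q_j}$ and $\tilde u=2^{\tilde q_j}$, combine the three equations using the weights
\[
(u\tilde u,\ -u-\tilde u,\ 1)/\{(u-1)(\tilde u-1)\}.
\]
These weights sum to one, eliminate both powers, and have absolute sum $O(\log n)$. At the three bandwidths, $\hat m_{Dj}(h)-m_{Dj}(0)=O_p(h^\alpha+M_n^{1/2})=o_p(1/\log n)$. Hence
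\[
(\tilde\tau-\tau)\{m_{Dj}(0)+o_p(1)\}+(\tilde\mu-\mu)=O_p(M_n^{1/2}\log^2n),\qquad j=+,-.
\]
Subtracting one side from the other and using $\tau_D\ne0$ gives the result. \hfill$\square$

\medskip
Any consistent $\hat f_j$ and $\hat\omega_j$ may be used in Theorem \ref{t:main}. For example, take the observations on side $j$ within $n^{-1/2}$ of the cut-off. Let $\hat f_j$ be their number divided by $n^{1/2}$, and let $\hat\omega_j$ be the sample variance of $Y-\tilde\tau D$ among them. Under the moment condition of Lemma \ref{l:mse}, both are consistent by the law of large numbers and Lemma \ref{l:pilot}.

\end{document}
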